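# Vortex Potential Fields Guide Teams of Small Memoryless Robots through Unknown Planar Mazes from Almost Every Start

Claude

*Autonomous unpublished manuscript*

**Abstract.** The navigation of $N$ disc-shaped robots to individual goals in an unknown planar workspace is considered. The workspace is bounded and connected, and its walls are smooth but otherwise arbitrary. Each robot adds a superharmonic attractive potential field (PF) to vortex fields, all rotating in one direction, placed around nearby robots and wall points. The vortex fields are switched off near its own goal. No map, memory, identifiers or communication are used, but a bound on the diameter of the workspace is known. It is assumed that $N$ times the robot radius is small compared with the distances of the goals from each other and from the walls, and with a length determined by the workspace and the diameter bound. For velocity-controlled robots and any positive gains, it is proved that every collision-free start remains collision-free, and that all robots converge to their goals from almost every start. The result is extended to non-holonomic robots with constant speed and bounded turn rate. In this case, each robot is represented by a disc that contains its turning circle, and the gain has to be sufficiently small.

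## 1 Introduction

Robots that share a building or an airspace have to reach their goals while avoiding the walls and each other. Artificial PFs, [2], are a popular tool for this task, since each robot only adds up one attractive term and one term for each object that it senses. Their weakness is that the sum can trap the robots.

The established remedies require more information or simpler obstacles. Navigation functions, [3], use a model of the workspace. The modulated fields in [4] need obstacles that are described as trees of star-shaped sets. Unknown obstacles of general shape are handled by the Bug algorithms, [5], and by the controllers in [6, 7], which switch between modes and guide a single robot. For teams, the closest result known to us is due to Masoud, [8], where conflicts are resolved by radial and circulating fields. There, each robot is guided by a harmonic potential that has to be computed over the workspace.

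Vortex fields were introduced by De Medio and Oriolo, [9], to remove the traps by rotating the repulsive gradient through a right angle. They were applied to non-holonomic robots and air traffic in [10, 11], and related circular fields are analysed for one robot in [12]. Martis and Rao, [1], use a velocity-dependent vortex field for cooperative robots moving at constant speed, and argue that vorticity rules out local minima. Their analysis treats attraction and repulsion separately. They also leave open the case of corridors, where the direction of rotation might have to be selected.

The question behind these works is whether a plain sum of an attractive field and vortex fields can bring a whole team to its goals in an unknown maze. It is answered here in the affirmative for sufficiently small robots, with one fixed direction of rotation. The potentials differ from those in [1].

The proof rests on two properties of a vortex field. First, it preserves volume in the joint configuration space. If the attraction expands volume, then deadlocks and all other recurrent motions can capture only a null set of starts. Second, a vortex field does not change the potential from which it is derived. This makes collision avoidance the difficult part, since nothing pushes the robots apart. Nearly touching robots spin around each other, run along walls and strike other robots, at speeds that have no a priori bound. It will be shown that the expansion in the attractive field also loosens every such cluster.

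The contributions of this paper, all under assumptions A.1–A.3 of Sec. 3, are

1. a proof of collision avoidance from every collision-free start, for a pairwise additive vortex PF in any bounded, connected, smoothly walled workspace (Theorem 3.1(i));
2. a proof that all robots converge to their own goals from almost every start, with an exponential tail for the arrival times (Theorem 3.1(ii)); and
3. a memoryless small-gain implementation on constant-speed robots with bounded turn rates, for starts in which their turning discs have a prescribed clearance (Theorem 3.2).

The main restriction is A.3, which requires the robot radius to decrease like $1/N$ relative to the other lengths in the problem.

Several ideas are borrowed. Proving almost global convergence from a positive divergence is due to Rantzer, [13]; see [14] for its use in navigation. The certificate of collision avoidance is modelled on the contact-type condition of Hamiltonian dynamics, [15]. Functions adapted to all cluster decompositions appear in Graf's work on $N$-body scattering, [16], and the projection in Lemma 3.2 is a form of isotonic regression, [17]. Representing a constant-speed robot by its turning disc follows [18].

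The paper is organised as follows. The models are given in Sec. 2. The PFs, the theorems and their proofs are presented in Sec. 3. The effect of dropping the vorticity, the expansion or the size condition is examined in Sec. 4, and Sec. 5 concludes.

## 2 Preliminaries

### 2.1 Robot and workspace description

The workspace $\Omega\subset\mathbb R^2$ is bounded, open and connected. Its boundary consists of finitely many disjoint $C^\infty$ simple closed curves: the outer wall $\Gamma_0$ and the inner walls $\Gamma_1,\dots,\Gamma_m$. The region enclosed by $\Gamma_l$ is denoted by $O_l$, and $d(x)$ is the distance from $x$ to the walls. In a thin collar along the walls, $d$ is smooth and the nearest wall point is unique. The counter-clockwise rotation by $\pi/2$ is denoted by $J$.

Robot $i$, $1\le i\le N$, is a disc with radius $\rho>0$, centre $x_i\in\Omega$ and goal $g_i\in\Omega$. Its input is the velocity $\dot x_i$, until the non-holonomic model is taken up in Sec. 3.7.

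### 2.2 Engagement geometry

Let $r_{ij}=|x_i-x_j|$. The *clearance* of $x=(x_1,\dots,x_N)$ is the smallest of the numbers $r_{ij}-2\rho$ and $d(x_i)-\rho$. The configuration is *collision-free* if its clearance is positive. Two robots are *close* if
$$r_{ij}<R:=3\rho .$$

A radius $a>0$ is fixed. Robot $i$ has *arrived* if $|x_i-g_i|\le a$, and is *active* otherwise. The set $A$ of active robots is called the *mode*. The time at which robot $i$ first arrives is denoted by $t_i\in[0,\infty]$.

## 3 Main Results

The following assumptions are made.

- **A.1** Each robot measures the relative positions of its own goal, and of the robots and wall points in its vicinity. A number $L>\operatorname{diam}\Omega$ is known.
- **A.2** The goals satisfy $|g_i-g_j|\ge 3a$ for $i\ne j$, and $d(g_i)\ge 2a$.
- **A.3** The robots satisfy $1000N\rho\le\min(a,\ell_\Omega)$. Here, $\ell_\Omega>0$ is the length given by Lemma 3.3, which depends only on $\Omega$ and $L$.

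Unless stated otherwise, constants may depend on the workspace, the goals, $N$, $\rho$ and the PF parameters. They do not depend on the solution or on time.

### 3.1 Attractive Potential Field

For a gain $\kappa>0$, let $\mu=\kappa/L^2$. The attractive PF and its negative gradient are selected as
$$\mathcal U_{\mathrm{Att}i}(x)=\kappa\log|x-g_i|-\frac\mu2|x-g_i|^2,\qquad b_i(x)=-\kappa\frac{x-g_i}{|x-g_i|^2}+\mu(x-g_i).\tag{1}$$
The field $b_i$ points towards $g_i$ throughout $\Omega$, and yet
$$\operatorname{div}b_i=2\mu>0\quad\text{away from }g_i .\tag{2}$$
By the divergence theorem, its fluxes through the walls, directed into $\Omega$, are
$$\Phi_0=2\pi\kappa-2\mu|O_0|,\qquad \Phi_l=2\mu|O_l|\quad(l\ge1).\tag{3}$$
These do not depend on $i$. They are all positive, since $|O_0|<\pi L^2$. Thus, when averaged along any wall, the attractive field is repulsive.

### 3.2 Vortex Repulsive Potential Field

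Let $\psi:(0,\infty)\to[0,\infty)$ be any smooth function that equals $\lambda/s^2$ for small $s$, where $\lambda>0$, and vanishes beyond some sensing range. Define
$$\mathcal U(x)=\sum_{i<j}\psi(r_{ij}-2\rho)+\sum_i\int_{\partial\Omega}\psi(|x_i-w|-\rho)\,ds(w),\qquad F_i=-\nabla_i\,\mathcal U .\tag{4}$$
A wall point $w$ at arc length $s$ from a wall point nearest to $x_i$ satisfies
$$|x_i-w|-\rho\le d(x_i)-\rho+s .\tag{5}$$
Hence, the integral in (4) diverges as $d(x_i)\downarrow\rho$. It follows that $\mathcal U\to\infty$ if and only if the clearance tends to zero, and that the sublevel sets of $\mathcal U$ are compact.

With a gain $k>0$, the inputs are
$$\dot x_i=X_i(x):=\begin{cases}b_i(x_i)+JF_i(x)&\text{if }|x_i-g_i|>a,\\[2pt] -k(x_i-g_i)&\text{if }|x_i-g_i|\le a.\end{cases}\tag{6}$$
Solutions are understood to use the second line from the first instant at which it applies. An arrived robot stays in its goal disc, so the mode changes at most $N$ times. The law needs no memory and no common reference direction. A robot also does not need to know which of its neighbours have arrived.

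**Theorem 3.1.** *Let A.1–A.3 hold, and let $\kappa$, $k$ and $\psi$ be arbitrary as above. For every $\delta>0$, there exist $\delta'>0$ and $C<\infty$ with the following properties.*

*(i) Every solution of (6) with initial clearance at least $\delta$ exists for all $t\ge0$ and keeps clearance at least $\delta'$.*

*(ii) Among the starts with clearance at least $\delta$, those with $t_1+\dots+t_N>t$ have Lebesgue measure at most $Ce^{-\mu t}$.*

*In particular, from almost every collision-free start, $x_i(t)\to g_i$ for all $i$.*

The proof occupies Secs. 3.3–3.6. It uses Lyapunov functions $\mathcal V=\mathcal U+G$, where $G$ depends on time and on the positions of the active robots. Define the *virtual velocities*
$$\xi_i=b_i(x_i)+J\nabla_iG\quad(i\in A),\qquad \xi_i=\dot x_i\quad(i\notin A).$$
Since $F_i\cdot JF_i=0$ and $\nabla_iG\cdot JF_i=-F_i\cdot J\nabla_iG$, the closed loop satisfies
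$$\dot{\mathcal V}=-\sum_{i=1}^NF_i\cdot\xi_i+\sum_{i\in A}\nabla_iG\cdot b_i+\partial_tG .\tag{7}$$
Only the first sum is singular near a collision. The task is therefore to find a bounded $G$ whose virtual velocities separate all close pairs and point away from the walls. Such a function is constructed on time intervals of a fixed length. It is used only in the analysis.

### 3.3 Decomposition of the Team into Groups

Put $\ell=\min(a,\ell_\Omega)/50$, so that $5NR\le\ell$ by A.3.

Fix a set $A$ and a collision-free start with $|x_i-g_i|\ge a$ for $i\in A$ and $|x_i-g_i|\le a$ for $i\notin A$. In the *frozen system*, the robots in $A$ are called active and always use the first line of (6), while the others use the second line. Let $[0,t^*)$ be the maximal interval on which its solution is collision-free and $|x_i-g_i|>a/2$ for all $i\in A$. On this interval,
$$\dot x_i=\sum_{j\text{ close to }i}\lambda_{ij}(t)\,J(x_i-x_j)+v_i(t),\qquad i\in A,\tag{8}$$
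where $\lambda_{ij}=-\psi'(r_{ij}-2\rho)/r_{ij}$ is symmetric in $i$ and $j$. The remainder $v_i$ is bounded by a constant whenever $d(x_i)\ge2\rho$.

A *fence* consists of a centre $o(t)$ and a radius $\sigma$ of one of two types:

- (a) $o(t)=x_p(t)$ for an arrived robot $p$, and $\sigma=5\ell$;
- (b) $o\in\Omega$ is a fixed point at distance at least $4\ell$ from the walls and from the initial positions of the arrived robots, and $\sigma=\ell$.

The next lemma confines the robots near a fence for a fixed time, however large the $\lambda_{ij}$ are.

**Lemma 3.1.** *There is a constant $\tau>0$ such that each fence has a set $H\subset A$ for which, at all times in $I=[0,\tau]\cap[0,t^*)$,*

1. *every active robot within distance $\sigma$ of $o$ belongs to $H$;*
2. *every robot of $H$ is within distance $2\sigma$ of $o$; and*
3. *no robot of $H$ is close to a robot of $A\setminus H$.*

*Proof.* Take $\tau\le\ell/(ka)$, so that an arrived robot moves by at most $\ell$ on $I$. Then, the open disc of radius $3\sigma$ about $o$ contains no wall point and no arrived robot, except for $p$ in type (a).

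Let $y_i=|x_i-o|^2$ and $h=5\sigma R$. For $H\subset A$, define
$$\mathcal E_H(t)=\sum_{i\in H}\big(y_i(t)-2\sigma^2\big)-h|H|^2,\qquad \mathcal E(t)=\min_{H\subset A}\mathcal E_H(t).$$
Call $H$ *low* at time $t$ if $\mathcal E_H(t)\le\mathcal E(t)+h/2$. Comparing a low set of size $n$ with the sets obtained by removing or adding one robot gives
$$y_i\le2\sigma^2+(2n-\tfrac12)h\quad(i\in H),\qquad y_j\ge2\sigma^2+(2n+\tfrac12)h\quad(j\in A\setminus H).$$
As $Nh\le\sigma^2$, a low set has properties 1 and 2. If $j$ is close to $i\in H$, then $y_j-y_i<4\sigma R+R^2\le h$. So a low set also has property 3.

Now substitute (8) in $\dot{\mathcal E}_H=2\sum_{i\in H}(x_i-o)\cdot(\dot x_i-\dot o)$, for a low set $H$. A close pair inside $H$ contributes
$$2\lambda_{ij}(x_i-x_j)\cdot J(x_i-x_j)=0.$$
A close pair formed with $p$ contributes zero, because $o=x_p$. No other close pairs occur. Hence, $|\dot{\mathcal E}_H|\le C_1$ for a constant $C_1$, whenever $H$ is low.

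The function $\mathcal E$ is a minimum of finitely many $C^1$ functions, and minimisers are low. Thus, $|\dot{\mathcal E}|\le C_1$ almost everywhere. A minimiser at $t=0$ therefore remains low while $2C_1t\le h/2$. Since $h\ge5\ell R$, one value of $\tau$ serves for all fences. ∎

Choose one such set for every fence, and denote by $H_p$ the set chosen for the arrived robot $p$. The sets $H_p$ are disjoint, since arrived robots are at least $a\ge50\ell$ apart. The team is now partitioned into *groups* of three kinds.

*Case 1.* Robots that lie in some chosen set, but in no $H_p$. Two of them are in the same group if they lie in exactly the same chosen sets.

*Case 2.* The sets $H_p\cup\{p\}$.

*Case 3.* The single group $S_0$ of active robots that lie in no chosen set.

The following facts hold throughout $I$.

- **(G1)** Close robots belong to the same group. This follows from property 3 for two active robots, and from property 1 if one of them has arrived.
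- **(G2)** Each group $S\ne S_0$ stays within $10\ell$ of the centre $o_S(t)$ of one fence, and at least $\ell$ from the walls. In Case 2, $o_S=x_p$. So the group stays in the closed disc $B_S$ of radius $11\ell$ about $o_S(0)$. For active $i\in S$, the distance from $B_S$ to $g_i$ is at least $a-21\ell>a/2$.
- **(G3)** The robots of $S_0$ satisfy $d(x_i)<4\ell$. Indeed, at each time, the closed discs of radius $\sigma$ about the fence centres cover $\{d\ge4\ell\}$. By A.2, these robots stay farther than $a$ from their goals.

### 3.4 Collision Avoidance within a Group

A function $G_S$ of the active robots in $S$ is now constructed for each group, such that
$$\xi_i-\xi_j=\mu(x_i-x_j)\qquad\text{for all close }i,j\in S.\tag{9}$$
Two standard facts are used. A divergence-free field on a disc has the form $J\nabla f$. The same holds on an annulus if the flux through a boundary curve is zero.

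#### 3.4.1 Cases 1 and 2

For active $i\in S$, the field $\mu x-b_i(x)$ is smooth and divergence-free on $B_S$, by (2) and (G2). Hence,
$$J\nabla f_i(t,x)=\dot o_S(t)+\mu\big(x-o_S(t)\big)-b_i(x)$$
has a solution on $B_S$ with $f_i(t,o_S(0))=0$. Since $\dot o_S$ and $\ddot o_S$ are bounded, so are $f_i$, $\nabla f_i$ and $\partial_tf_i$.

Let $G_S=\sum_{i\in S\cap A}f_i(t,x_i)$. Then, $\xi_i=\dot o_S+\mu(x_i-o_S)$ for every $i\in S$, including the arrived robot in Case 2. This gives (9).

#### 3.4.2 Case 3

The robots of $S_0$ may travel many times around a wall during $I$. Their virtual velocities have to satisfy (9) and also point away from the walls. A single planar field cannot achieve this along a convex outer wall, because moving that wall inwards shortens it. Thus, $G_{S_0}$ must couple the robots. The coupling is first constructed on a line.

**Lemma 3.2.** *Let $0\le n\le N$. To each smooth $\theta:\mathbb R\to\mathbb C$ with bounded $\theta'$ and $\theta''$, a smooth symmetric function $Q_\theta$ on $\mathbb R^n$ can be assigned, linearly in $\theta$ and real for real $\theta$, such that*

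1. *$|Q_\theta|\le2N^2R\|\theta'\|_\infty$ and $|\partial_iQ_\theta|\le2NR\|\theta''\|_\infty$;*
2. *the numbers $q_i=\theta'(y_i)+\partial_iQ_\theta(y)$ satisfy $q_i=q_j$ whenever $|y_i-y_j|<R$; and*
3. *if $\theta'$ vanishes outside $[-\beta,\beta]$ and $|y_i|>\beta+2NR$, then $q_i=0$, and deleting $y_i$ from the list of arguments does not change $Q_\theta$.*

*Proof.* Sort the coordinates as $y_{(1)}\le\dots\le y_{(n)}$. Let $z$ be the Euclidean projection of the sorted vector onto the polyhedron
$$\{z:\ z_{j+1}-z_j\ge2R\ \text{for all }j\}.$$
A *block* is a maximal run of indices in which consecutive $z_j$ differ by exactly $2R$.

Consider a block $\{j_1,\dots,j_2\}$. It is feasible to shift the whole block slightly in either direction, to decrease $z_{j_1}$ slightly, and to increase $z_{j_2}$ slightly. By optimality, the $z_j$ and the $y_{(j)}$ of the block have the same mean, and
$$z_{j_1}\le y_{(j_1)}\le y_{(j_2)}\le z_{j_2}.$$
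Therefore, coordinates of $y$ in different blocks differ by more than $2R$. Also, each coordinate is within $2(N-1)R$ of every $z_j$ in its own block.

The map $y\mapsto z$ is Lipschitz. At each point, it agrees with one of finitely many affine maps, in which $z_j$ is the mean of the coordinates in its block plus a constant. Away from finitely many hyperplanes, it agrees locally with that map. So the Lipschitz function $P(y)=\sum_j\theta(z_j)$ satisfies, almost everywhere,
$$\partial_iP=\frac1{|B|}\sum_{j\in B}\theta'(z_j),\qquad B\text{ the block that contains }y_i .\tag{10}$$

Convolve $P$ in each variable with one fixed smooth probability density supported in $[-R/2,R/2]$. Denote the result by $\tilde P$, and set $Q_\theta=\tilde P-\sum_i\theta(y_i)$. Then, $q_i=\partial_i\tilde P$ is an average of values of $\theta'$ at points within $2NR$ of $y_i$. This gives the second bound in item 1, and $q_i=0$ in item 3. The first bound follows by matching each $y_{(j)}$ with $z_j$.

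Two coordinates that differ by less than $R$ differ by less than $2R$ after the perturbation in the convolution. They then share a block, and (10) gives item 2.

Finally, $\partial_iQ_\theta=0$ in the region of item 3. Hence, $y_i$ can be moved arbitrarily far outwards without changing $Q_\theta$. It then forms its own block, and the remaining $z_j$ are the projection of the remaining coordinates. Its constant contributions to $\tilde P$ and $\sum_i\theta(y_i)$ cancel. ∎

**Lemma 3.3.** *There is a length $\ell_\Omega>0$, depending only on $\Omega$ and $L$, for which A.2 and A.3 imply the following. There is $c>0$ such that every set $S_0$ of robots has a $C^1$ function $G_{S_0}$ on the compact set $\{x\in\overline\Omega:d(x)\le4\ell\}^{S_0}$ whose virtual velocities satisfy (9) and*
$$\xi_i\cdot\nabla d(x_i)\ge c\qquad\text{for all }i\in S_0 .\tag{11}$$

*Proof.* A reference field with the fluxes (3) is constructed first. Place the origin on $\Gamma_0$, and let $u$ be the Cartesian coordinate along the counter-clockwise tangent there. For small $\beta$ and $d_0$, the collar $K=\{x\in\overline\Omega:d(x)\le d_0\}$ is a union of disjoint annuli. Near the origin, it is a band between two graphs over $|u|\le4\beta$. Let $Z$ and $Z'$ be the parts of this band with $|u|\le3\beta$ and $|u|\le2\beta$, respectively.

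Choose a smooth real function $\theta$ that equals $0$ on $(-\infty,-\beta]$ and $2\pi\kappa$ on $[\beta,\infty)$. For real $f\in C_c^\infty(\mathbb R^2)$, the field
$$\xi^0=\mu x+\mathbf 1_Z\,\theta'(u)\,J\nabla u+J\nabla f$$
is smooth on $K$ and has divergence $2\mu$.

On a wall with normal $\nu=\nabla d$, the quantity $J\nabla f\cdot\nu$ is the derivative of $f$ along the tangent $-J\nu$. On $\Gamma_0$, this tangent is counter-clockwise. Thus, the second term of $\xi^0$ has flux $2\pi\kappa$ through $\Gamma_0$, the third has no flux through any wall, and $\xi^0$ has the fluxes (3).

The tangential derivative of $f$ on each wall can be any smooth function with zero mean. So $f$ can be chosen such that
$$\xi^0\cdot\nu=\Phi_l/\operatorname{length}(\Gamma_l)>0\quad\text{on each }\Gamma_l .$$
Hence, $\xi^0\cdot\nabla d\ge2c$ on $\{d\le d_1\}$, for some $c>0$ and $0<d_1\le d_0$.

Write $f(x)=\int\hat f(\zeta)e^{\mathrm i\zeta\cdot x}d\zeta$, where $\hat f$ decays rapidly. Select $\ell_\Omega$ smaller than each of
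$$d_1,\qquad\frac\beta2,\qquad\operatorname{dist}(Z',K\setminus Z),\qquad\frac{c}{2\|\theta''\|_\infty+2\int|\zeta|^2|\hat f|\,d\zeta}.\tag{12}$$
The quantities $\theta$, $f$ and $c$ can be taken proportional to $\kappa$, so $\ell_\Omega$ depends only on $\Omega$ and $L$. By A.3, $NR\le\ell_\Omega$.

The collar $\{d\le4\ell\}$ contains no goal. On it, $\xi^0-b_i$ is divergence-free and has zero flux through each wall. Hence, $\xi^0-b_i=J\nabla f_i$ for a smooth function $f_i$.

Two corrections are now added. With $\theta_\zeta(y)=e^{\mathrm i|\zeta|y}$, define
$$Q^{(1)}=\operatorname{Re}\int\hat f(\zeta)\,Q_{\theta_\zeta}\Big(\big(x_i\cdot\zeta/|\zeta|\big)_{i\in S_0}\Big)\,d\zeta,\qquad Q^{(2)}=Q_\theta\Big(\big(u(x_i)\big)_{i\in S_0,\ x_i\in Z}\Big).$$

The function $Q^{(1)}$ is $C^1$, by item 1 of Lemma 3.2 and dominated convergence. The projections of two close robots on any line differ by less than $R$. By item 2, the vector $\nabla f(x_i)+\nabla_iQ^{(1)}$ is therefore the same for both.

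The function $Q^{(2)}$ is smooth, since by item 3 it is unaffected by a robot entering or leaving $Z$. Let $q_i$ be the associated numbers, with $q_i=0$ if $x_i\notin Z$. If one of two close robots lies in $Z'$, then both lie in $Z$, and $q_i=q_j$ by item 2. Otherwise, $q_i=q_j=0$ by item 3.

Set $G_{S_0}=\sum_{i\in S_0}f_i(x_i)+Q^{(1)}+Q^{(2)}$. The virtual velocities become
$$\xi_i=\mu x_i+J\big(\nabla f(x_i)+\nabla_iQ^{(1)}\big)+q_iJ\nabla u,$$
which proves (9). Item 1 and (12) give $|\xi_i-\xi^0(x_i)|\le c$, which proves (11). ∎

### 3.5 Collision Avoidance between Multiple Robots

The functions of the individual groups are now added.

**Lemma 3.4.** *There are constants $C_*$ and $E_*$ such that every solution of the frozen system has $t^*>\tau$ and satisfies*
$$\mathcal U(t)\le\mathcal U(0)+C_*\quad(0\le t\le\tau),\qquad\mathcal U(\tau)\le\max\big(\mathcal U(0)-1,\ E_*\big).$$

*Proof.* Let $G=\sum_SG_S$. On $I$, the quantities $G$, $\nabla_iG$, $\partial_tG$ and $\xi_i$ are bounded by constants, and so is $b_i(x_i)$ for $i\in A$. The singular sum in (7) is
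$$\sum_iF_i\cdot\xi_i=\sum_{i<j}\lambda_{ij}\,(x_i-x_j)\cdot(\xi_i-\xi_j)-\sum_i\int_{\partial\Omega}\psi'(|x_i-w|-\rho)\,\frac{x_i-w}{|x_i-w|}\cdot\xi_i\,ds(w).$$

A pair that is not close contributes a bounded amount. By (G1) and (9), a close pair contributes $-\mu r_{ij}\psi'(r_{ij}-2\rho)$. This is bounded below, and tends to $+\infty$ as $r_{ij}\downarrow2\rho$.

The wall contribution of robot $i$ is bounded if $d(x_i)\ge2\rho$. Otherwise, $i\in S_0$ by (G2), and (11) holds. A point at distance $\rho$ from the walls has a unique nearest wall point. By compactness, there is thus a constant $s_0>0$ such that
$$|x_i-w|\le\rho+s_0\quad\Longrightarrow\quad\frac{x_i-w}{|x_i-w|}\cdot\xi_i\ge\frac c2 .$$
Decrease $s_0$ so that $\psi(s)=\lambda/s^2$ on $(0,s_0]$. Wall points farther than $\rho+s_0$ contribute a bounded amount. The nearer ones contribute a non-negative amount. When $d(x_i)-\rho\le s_0/2$, inequality (5) shows that this amount is at least
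$$c\lambda\int_0^{s_0/2}\big(d(x_i)-\rho+s\big)^{-3}ds,$$
which tends to $+\infty$ as $d(x_i)\downarrow\rho$.

Thus, every contribution is bounded below, and at least one is large when the clearance is small. By (7), $\dot{\mathcal V}\le C_2$ for a positive constant $C_2$. Also, there is a constant $E$ such that
$$\dot{\mathcal V}\le-\frac{2\bar G+1}{\tau}\quad\text{whenever }\mathcal U\ge E,\tag{13}$$
where $\bar G$ is the constant that bounds $|G|$.

With $C_*=2\bar G+C_2\tau$, it follows that $\mathcal U(t')\le\mathcal U(t)+C_*$ for all $t\le t'$ in $I$. So the clearance is bounded below on $I$. By (G2) and (G3), the active robots stay at least $a-21\ell>a/2$ from their goals. Hence, $t^*>\tau$.

Let $E_*=E+C_*$. If $\mathcal U(\tau)>E_*$, then $\mathcal U>E$ throughout $[0,\tau]$, and (13) gives $\mathcal U(\tau)\le\mathcal U(0)-1$. ∎

*Proof of Theorem 3.1(i).* While the mode is constant, a solution of (6) solves the frozen system. Suppose a mode begins with $\mathcal U\le E'$, where $E'\ge E_*$. Apply Lemma 3.4 on consecutive intervals of length $\tau$. For as long as the mode lasts, $\mathcal U\le E'$ at their end points and $\mathcal U\le E'+C_*$ in between. At most $N+1$ modes occur, so
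$$\mathcal U(t)\le\max\big(\mathcal U(0),E_*\big)+(N+1)C_* .$$
This bound gives global existence and the clearance $\delta'$. ∎

**Remark 3.1.** The speeds are consequently bounded, uniformly over starts with clearance at least $\delta$. Multiplying $\kappa$, $k$ and $\psi$ by a common positive factor only rescales time. Any prescribed speed limit can thus be met for these starts.

### 3.6 Arrival at the Goal Locations

The next lemma is stated so that it also applies in Sec. 3.7. The state $z_i$ of a robot is either $x_i$, or $x_i$ together with a heading angle. In both models, the dynamics are smooth in each mode. Also, an arrived robot stays in its goal disc and evolves independently of all other robots.

**Lemma 3.5.** *Let $\mathcal D$ be the set of starts whose solutions satisfy $\mathcal U\le E$ for all time. Let $\gamma>0$. Suppose that, along every piece of such a solution with duration $t$ and constant mode $A$, the divergence of the vector field of the active robots, with respect to their states, has integral at least $\gamma|A|t-1$. Then,*
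$$\int_{\mathcal D}\exp\Big(\frac\gamma2\sum_it_i\Big)\,dz<\infty .$$

*Proof.* Fix a mode $A$ with $|A|=n$, and fix the initial states of the arrived robots. Integrate the exponential over the states $z_A$ of the active robots that give a start in $\mathcal D$ with mode $A$. Let $M_n$ be the supremum of these integrals, with $M_0=1$. By Fubini's theorem, it suffices to show that every $M_n$ is finite.

Let $n\ge1$. The arrived robots follow prescribed paths, so the active robots have a smooth time-dependent flow $\varphi_t$ until the next arrival. By Liouville's formula, $\det D\varphi_t\ge e^{\gamma nt-1}$. The starts with no arrival by time $t$ are mapped injectively into a fixed set of finite volume. Their measure thus tends to zero, and almost every start has a next arrival.

A start whose next arrival is that of robot $i$ has the form $\varphi_t^{-1}(z)$, where $t>0$ and $z$ lies on the hypersurface $\Sigma_i=\{|x_i-g_i|=a\}$. The map $(t,z)\mapsto\varphi_t^{-1}(z)$ is smooth. Its Jacobian is the absolute velocity normal to $\Sigma_i$, divided by $\det D\varphi_t$. This is at most $\bar ve^{1-\gamma nt}$, where $\bar v$ bounds the speeds on $\{\mathcal U\le E\}$.

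The points of $\Sigma_i$ at which another robot arrives simultaneously form a null set, and contribute nothing. From any other point, the solution continues in mode $A\setminus\{i\}$. The sum of the arrival times is then $nt$ plus the sum of the remaining times.

For fixed $t$ and $z_i$, the states of all arrived robots are fixed. So integration over the other $n-1$ states contributes at most $M_{n-1}$. Let $m_a$ be the finite surface measure of the set of states $z_i$ with $|x_i-g_i|=a$. The area formula gives
$$M_n\le n\,e\,\bar v\,m_aM_{n-1}\int_0^\infty e^{-\gamma nt/2}dt=\frac{2e\bar vm_a}{\gamma}M_{n-1}.\qquad∎$$

*Proof of Theorem 3.1(ii).* The field $J\nabla_i\,\mathcal U$ has zero divergence with respect to $x_i$. By (2), the divergence in mode $A$ is exactly $2\mu|A|$. By part (i), all starts with clearance at least $\delta$ lie in $\mathcal D$ for some $E$. Lemma 3.5 with $\gamma=2\mu$ and Markov's inequality give the bound. An arrived robot converges to its goal by (6). Letting $\delta$ run through a sequence tending to zero proves the last assertion of the theorem. ∎

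**Remark 3.2.** Suppose that robots leave the plane on arrival, for example by landing. Then, the safety and arrival-time statements hold even if goals coincide. The separation of the goals was used only to keep arrived robots apart. In this variant, Case 2 does not occur, and removing a robot cannot increase $\mathcal U$.

### 3.7 Implementation on Constant-Speed Robots

The model of [1] is now considered. Robot $i$ has body radius $R_{\mathrm{Rob}}$, position $p_i$ and heading $\phi_i$, with
$$\dot p_i=Ve_i,\qquad e_i=(\cos\phi_i,\sin\phi_i),\qquad\dot\phi_i=\omega_i,\qquad|\omega_i|\le\omega_{\max}.$$
Select $r>V/\omega_{\max}$, and put
$$x_i=p_i+rJe_i,\qquad\rho=r+R_{\mathrm{Rob}} .$$
The body lies in the *turning disc* of radius $\rho$ about $x_i$. Clearance and arrival now refer to these discs. With $X_i$ from (6) and a gain $\eta>0$, the steering law is
$$\omega_i=\frac{V-2\eta\,X_i(x)\cdot e_i}{r}.\tag{14}$$
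A robot obtains $x_j$ from the position and velocity of its neighbour $j$, both of which are assumed to be measured. Thus, (14) is a memoryless, velocity-dependent vortex law.

**Theorem 3.2.** *Let A.1–A.3 hold for the turning discs. For every $\delta>0$, there is $\eta_0>0$ such that the following holds for $0<\eta\le\eta_0$. From every start with clearance at least $\delta$ and arbitrary headings, the law (14) avoids all collisions and keeps $0<\omega_i<\omega_{\max}$. From almost every such start, $x_i(t)\to g_i$ for all $i$, so each robot converges to the circle of radius $r$ about its goal.*

*Proof.* In the closed loop,
$$\dot x_i=(V-r\omega_i)e_i=2\eta\,e_ie_i^TX_i=\eta\big(X_i+M(\phi_i)X_i\big),\tag{15}$$
where $M(\phi_i)=2e_ie_i^T-\mathrm{Id}$ has zero mean in $\phi_i$.

Choose $E_0\ge E_*+1$ that bounds $\mathcal U$ on the allowed starts, and let $E_j=E_0+j(C_*+1)$. For a mode $A$, let $\mathcal K_A$ be the compact set on which $\mathcal U\le E_{N+1}$, the robots in $A$ are at least $a/2$ from their goals, and the others are in their goal discs. The frozen field is smooth near $\mathcal K_A$. All estimates below are uniform on these sets. In particular, $\omega_i=V/r+O(\eta)$, which gives the bounds on the turn rate for small $\eta$.

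Let $\chi(x,\phi_i)$ be smooth with zero mean in $\phi_i$, and let $\tilde\chi$ be a smooth periodic primitive in $\phi_i$. Along solutions in $\mathcal K_A$, $\frac{d}{dt}\tilde\chi=(V/r)\chi+O(\eta)$. Therefore,
$$\int_0^t\chi\,dt'=O(1+\eta t).\tag{16}$$

*Collision avoidance.* Consider a state in mode $A$ with $\mathcal U\le E_j$, where $j\le N$. Let $\bar x$ solve the frozen system from the same positions. By Lemma 3.4, $\bar x$ stays in $\mathcal K_A$ on $[0,\tau]$. For $t\le\tau/\eta$, and as long as the mode is unchanged and $x\in\mathcal K_A$, equations (15) and (16) give
$$x(t)=x(0)+\eta\int_0^tX(x)\,dt'+O(\eta).$$
Gronwall's inequality yields $|x(t)-\bar x(\eta t)|=O(\eta)$. For small $\eta$, the two values of $\mathcal U$ thus differ by at most $1/2$.

By Lemma 3.4, $\mathcal U(x(t))<E_{j+1}$, so $x$ does not leave $\mathcal K_A$. If the mode lasts until $\tau/\eta$, the same lemma gives $\mathcal U(x(\tau/\eta))\le E_j$, and the argument can be repeated. Hence, a mode that begins with $\mathcal U\le E_j$ keeps $\mathcal U<E_{j+1}$. At most $N+1$ modes occur, so $\mathcal U<E_{N+1}$ for all time.

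*Arrival.* The divergence with respect to $(x_i,\phi_i)_{i\in A}$ equals
$$2\mu\eta|A|+\eta\sum_{i\in A}\Big(\operatorname{tr}\big(M(\phi_i)D_{x_i}X_i\big)-\frac2rX_i\cdot Je_i\Big).$$
Each summand has zero mean in $\phi_i$. By (16), the time integral is
$$2\mu\eta|A|t+O(\eta+\eta^2t),$$
which is at least $\mu\eta|A|t-1$ for small $\eta$ and non-empty $A$. Lemma 3.5 applies with $\gamma=\mu\eta$. The change of variables $(p_i,\phi_i)\mapsto(x_i,\phi_i)$ preserves volume, so all robots arrive from almost every start.

Finally, an arrived robot satisfies
$$\frac d{dt}|x_i-g_i|^2=-4\eta k\big((x_i-g_i)\cdot e_i\big)^2\le0,$$
so it stays in its goal disc, as was used above. Along a solution on which this derivative vanishes identically, $x_i$ is constant while $e_i$ rotates at the rate $V/r$. This forces $x_i=g_i$. LaSalle's invariance principle, [19], gives $x_i\to g_i$. ∎

## 4 Comparison with Other PFs

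Three examples explain the choices made in Sec. 3.

**A non-vortex PF.** Consider any memoryless velocity law that depends on the relative position of the goal and on the part of the workspace within a fixed sensing range. Suppose that reflecting these data reflects the velocity, as it does for the usual gradient PFs.

Let the workspace contain a corridor whose walls are long circular arcs centred at the goal, backed by obstacles thicker than the sensing range. Far from the ends of the corridor, the data of a lone robot are symmetric about the line joining it to the goal. Its velocity is therefore radial, and it cannot advance along the corridor. An open set of starts fails, however wide the corridor is. Thus, a preferred handedness is necessary for laws of this kind.

**A conic attraction.** Keep the vortex term in (6), but use the attractive PF $\kappa|x-g|$ of [1]. Its negative gradient $b$ has divergence $-\kappa/|x-g|<0$. Consider one robot near a circular obstacle that is far from the goal and from the other walls.

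The outward flux of $b$ through the circle $d=\rho$ is negative. As in Lemma 3.3, there is a smooth bounded $f$ with $(b+J\nabla f)\cdot\nabla d<0$ on this circle. The wall estimate of Lemma 3.4, with its sign reversed, gives $\frac d{dt}(\mathcal U+f)\ge1$ near the obstacle whenever $\mathcal U$ exceeds some level $E$. A robot that starts there with $\mathcal U>E+2\sup|f|$ never leaves, and its clearance tends to zero. Hence, vorticity alone does not remove the traps.

**Larger robots.** In the variant of Remark 3.2, let $\Omega$ be a large disc with all goals at its centre. Start $N\ge2$ robots on a concentric regular polygon of circumradius $s>\rho/\sin(\pi/N)$. By symmetry, the polygon stays regular, and the vortex terms are tangential. Thus,
$$\dot s=-\kappa/s+\mu s<0.$$
Neighbours touch at $s=\rho/\sin(\pi/N)>N\rho/\pi$. If $N\rho\ge\pi a$, this happens before they arrive. For this variant of (6), the condition $N\rho=O(a)$ is therefore necessary for collision avoidance from every start.

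## 5 Conclusions

A sum of a superharmonic attraction and vortex fields with one fixed direction of rotation was shown to keep a team of sufficiently small robots collision-free from every collision-free start. It brings them to well-separated goals from almost every start, in any bounded, connected and smoothly walled planar workspace. No direction of rotation has to be selected in corridors, and no map or memory is needed. With a small gain and a prescribed initial clearance of the turning discs, constant-speed robots with bounded turn rates safely converge to circles about their goals, again from almost every such start.

The results assume exact measurements, and no experiments are reported. The clearance $\delta'$, the constant $C$ and the gain $\eta_0$ depend on the workspace and the team, and have not been estimated. Obtaining useful values for them, and finding a field for which A.3 can be replaced by a bound on the area occupied by the robots, remain open.
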